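# Limits of homophily estimation in the $p_0$ model with covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariate-$p_0$ model for a directed network on $n$ nodes has $2n$ node parameters and a covariate coefficient $\gamma$. Wang (2021) proved that the unrestricted maximum likelihood estimator (MLE) is consistent if $\kappa_n^2b_n^{18}=o(n/\log n)$. Here $1/b_n$ is the smallest edge variance and $n^2/\kappa_n$ is the smallest eigenvalue of the profile information. For bounded covariates of fixed dimension, we determine how large each of these two numbers can be, on its own, if $\gamma$ is to be estimated.

First, the factor $b_n^{18}$ can be deleted: every near-maximizer of the likelihood is consistent for $\gamma$ when $\kappa_n^2=o(n/\log n)$. This is sharp up to logarithms. We construct a design with two covariates for which no estimator is uniformly consistent under $\kappa_n^2=O(n\log^2n)$.

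Second, suppose that the covariates are nondegenerate and one of them is binary. Then uniformly consistent estimation over $\{b_n\le b\}$ is possible exactly when $b=o(n^{3/2})$. In that range, for $b\ge12$, the minimax rate is $b^{1/2}/n+b/n^{3/2}$. Both impossibility results use coefficients that grow with $n$, and both occur while the Fisher information diverges polynomially.

**Key words**: Consistency; Directed networks; Fisher information; Incidental parameters; Minimax lower bound.

## 1 Introduction

Nodes of a directed network differ in how many links they send and receive, and similar nodes link more often than dissimilar ones. To measure the second effect one has to allow for the first. The covariate-$p_0$ model does so by taking the link indicators $a_{ij}$, $1\le i\ne j\le n$, to be independent with

$$
P(a_{ij}=1)=\mu(\nu+\alpha_i+\beta_j+Z_{ij}^\top\gamma),\qquad \mu(t)=\frac{e^t}{1+e^t}. \tag{1}
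$$

Here $\nu$ governs the density, $\alpha_i$ and $\beta_j$ are sender and receiver effects, and $Z_{ij}\in\mathbb R^p$ is an observed covariate.

Wang (2021) studied the MLE without confining the parameters to a known range. Her theory is phrased in terms of two numbers, defined in Section 3. The number $b_n$ is large when some link probability is close to 0 or 1. The number $\kappa_n$ is large when there is little Fisher information about $\gamma$. Her Theorem 1 gives

$$
\|\widehat\gamma-\gamma^*\|_\infty=O_p\Big(\frac{\kappa_nb_n^9\log n}{n}\Big)\qquad\text{if}\qquad \kappa_n^2b_n^{18}=o\Big(\frac n{\log n}\Big), \tag{2}
$$

and she asked whether the conditions on $b_n$ and $\kappa_n$ can be weakened. We answer this question for the estimation of $\gamma$ with bounded covariates of fixed dimension, taking each number in turn. Our lower bounds apply to all estimators.

*A condition on $\kappa_n$ alone.* The MLE of $\gamma$, or a near-maximizer when the MLE does not exist, remains consistent when $b_n$ is removed from the condition in (2) (Theorem 1). The link probabilities may then be arbitrarily close to 0 or 1. What remains of the condition is sharp up to logarithms. There is a design with $p=2$ for which no estimator is uniformly consistent under $\kappa_n=O(n^{1/2}\log n)$ (Theorem 2). In that example the standard errors computed from the Fisher information are $O(n^{-3/4}\log^{1/2}n)$.

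*A condition on $b_n$ alone.* Suppose that the covariates are not nearly additive in sender and receiver, and that one of them is an indicator, such as "same office". Then the minimax rate over $\{b_n\le b\}$ is

$$
r_n=\frac{b^{1/2}}{n}+\frac{b}{n^{3/2}} \tag{3}
$$

for $12\le b=o(n^{3/2})$. Uniformly consistent estimation is impossible when $b$ is at least of order $n^{3/2}$ (Theorems 3 and 4). For comparison, (2) requires $b_n=o(n^{1/18})$, while the Fisher information predicts only the first term of (3) and a threshold at $n^2$.

The lower bounds let $\gamma$ grow with $n$, which the unrestricted setting allows.

### 1.1 Related work

Without covariates, consistency of the MLE goes back to Chatterjee, Diaconis and Sly (2011) for undirected graphs and to Yan, Leng and Zhu (2016) for directed graphs. With covariates, Graham (2017) and Yan, Jiang, Fienberg and Leng (2019) analysed the MLE over a restricted parameter set. Its bias is an instance of the problem of Neyman and Scott (1948); see also Fernández-Val and Weidner (2016).

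More recent likelihood theory still limits the size of the parameters. For logistic bipartite networks, Wu, Wang and Yan (2026, Corollary 3) require the same condition as (2). The penalized estimator of Yan, Li and Zhang (2026) always exists, and its theory assumes a compact range for $\gamma$ and logarithmically growing node effects. Stein and Leng (2021) assume that the vectors of node effects are sparse.

Another approach removes the node parameters by conditioning (Andersen, 1970). The tetrad estimators of Graham (2017) and Jochmans (2018) do this on four nodes at a time and remain valid in sparse networks. Section 4 shows that the directed tetrad estimator can break down well before the threshold $n^{3/2}$.

The closest minimax result we know is that of Feng, Jin, Tian and Yan (2026). It concerns the reciprocity parameter of a sparse $p_1$ model without covariates. Ritov and Bickel (1990) showed in other models that information bounds need not be attainable. We are not aware of earlier bounds of this kind for $\gamma$ in (1).

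Several of our tools are borrowed:

- The description of the information through an electrical network is familiar from linear models (Jochmans and Weidner, 2019).
- Lemma 1 is a standard entropy argument (van de Geer, 2000).
- The lower bounds use Le Cam's method with mixtures (Tsybakov, 2009, Chapter 2).
- Lemma 4 uses the counting argument of Erdős (1964).
- Extracting independent coins from a random sum, as in Lemma 5, is a device from local limit theory (McDonald, 1979).

Section 2 defines the estimators and Section 3 states the results. Section 4 treats an example, and Section 5 discusses what remains open. The proofs are in Section 6.

## 2 Maximum Likelihood Estimation

Let $V$ consist of $n$ senders $1,\dots,n$ and $n$ receivers $1',\dots,n'$. A *dyad* $e=(i,j)$, $i\neq j$, joins the vertices $i$ and $j'$. For $x\in\mathbb R^V$ put $\nabla x_e=x_i-x_{j'}$. With $x_i=\nu+\alpha_i$ and $x_{j'}=-\beta_j$, the log-odds in (1) are

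$$
\pi_e=\nabla x_e+Z_e^\top\gamma .
$$

We write $\theta=(x,\gamma)$ and mark true values with a star. Nothing below depends on how the node parameters are normalized. The log-likelihood

$$
\ell(\theta)=\sum_e\{a_e\pi_e-\log(1+\exp\pi_e)\}
$$

is concave and negative. Its supremum need not be attained, for example when a node has no links. We call $\widehat\theta$ a *near-maximizer* if $\ell(\widehat\theta)\ge\sup\ell-1$. A near-maximizer always exists, and the MLE is one whenever it exists.

To attain the rate (3) we use a conditional estimator, which takes $b$ as an input. Let $T(a)=\sum_ea_eZ_e$, and let $X=\lfloor r_nT(a)\rfloor\in\mathbb Z^p$, rounded coordinatewise. For $k\in\mathbb Z^p$ define

$$
\Phi_\gamma(k)=\sum_{a'}\exp\{\gamma^\top T(a')\}.
$$

The sum runs over the networks $a'$ that have the observed in- and out-degrees and satisfy $\lfloor r_nT(a')\rfloor=k$. Up to normalization, $\Phi_\gamma$ is the conditional law of $X$ given the degrees.

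Let $v_j$ be $2p$ times the $j$th coordinate vector, and put

$$
\mathcal D(\gamma)=\max_{j\le p}\Big|\log\frac{\Phi_\gamma(X+v_j)}{\Phi_\gamma(X)}\Big| . \tag{4}
$$

Let $\widetilde\gamma$ be any point with $\mathcal D(\widetilde\gamma)\le\inf\mathcal D+1$. Thus $\widetilde\gamma$ makes the conditional law nearly as flat as possible at the observed value.

## 3 Theoretical Properties

The covariates are nonrandom. Both they and the parameters may depend on $n$. The letters $c$ and $C$ denote positive constants that may change from line to line. The following assumption is in force throughout.

**Assumption 1.** The dimension $p$ is fixed and $\|Z_e\|_\infty\le1$ for all $e$.

Let $u_e=\mu'(\pi_e)$ be the variance of $a_e$. The profile information $H$ for $\gamma$ is the Schur complement of the node block in the Fisher information. Equivalently,

$$
h^\top Hh=\min_{\psi\in\mathbb R^V}\sum_eu_e(Z_e^\top h-\nabla\psi_e)^2,\qquad h\in\mathbb R^p. \tag{5}
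$$

Define

$$
b_n(\theta)=\max_e\frac1{u_e},\qquad \kappa_n(\theta)=\frac{n^2}{\lambda_{\min}(H)},
$$

and omit the argument at $\theta^*$. Wang (2021) takes suprema over shrinking neighbourhoods and uses a different matrix norm. By (5), this changes both numbers only by bounded factors.

### 3.1 Consistency under a condition on $\kappa_n$ alone

**Theorem 1.** *Suppose that $\kappa_n^2=o(n/\log n)$. With probability $1-O(1/n)$, every $\theta=(x,\gamma)$ with $\ell(\theta)\ge\ell(\theta^*)-1$ satisfies*

$$
\|\gamma-\gamma^*\|_\infty\le C\Big(\frac{\kappa_n^2\log n}{n}\Big)^{1/4},
$$

*where $C$ depends only on $p$. In particular, every near-maximizer is consistent for $\gamma$.*

The node parameters need not be estimable under this hypothesis, so the proof cannot expand the likelihood around $\theta^*$. Instead it converts any $\theta$ with a high likelihood into a test function $\psi$ for (5).

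The next theorem shows that the exponent 2 cannot be lowered, whatever estimator is used.

**Theorem 2.** *Let $p=2$. There is an absolute constant $C$ such that, for every large $n$, some covariate array satisfying Assumption 1 has*

$$
\inf_{\check\gamma}\ \sup_{\theta:\ \kappa_n(\theta)\le Cn^{1/2}\log n}P_\theta\Big(\|\check\gamma-\gamma\|_\infty\ge\frac12\Big)\ge\frac12-\frac Cn .
$$

*The infimum is over all estimators.*

In the construction, the Fisher information about $\gamma_1$ comes from many paths of logarithmic length whose dyads are fair coins. A path reveals a change in $\gamma_1$ only if all its coins point in the same direction. With high probability no path does.

### 3.2 The minimax rate under a condition on $b_n$ alone

Let $\Theta(b)=\{\theta:b_n(\theta)\le b\}$, where $b\ge12$ may depend on $n$. Let $r_n$ be as in (3).

**Theorem 3.** *Suppose that the first covariate takes values in $\{0,1\}$. There is an absolute constant $c$ such that*

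$$
\inf_{\check\gamma}\sup_{\theta\in\Theta(b)}P_\theta\big(\|\check\gamma-\gamma\|_\infty\ge c\min(1,r_n)\big)\ge\frac14 .
$$

An upper bound must exclude covariates that the node parameters can absorb. The following condition involves only the design.

**Assumption 2.** There is a fixed $\lambda>0$ such that $\sum_e(Z_e^\top h-\nabla\psi_e)^2\ge\lambda n^2\|h\|_2^2$ for all $h$ and $\psi$.

**Theorem 4.** *Suppose that Assumption 2 holds and $b=o(n^{3/2})$. Then the estimator defined by (4) satisfies*

$$
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\theta\in\Theta(b)}P_\theta\big(\|\widetilde\gamma-\gamma\|_\infty>Mr_n\big)=0 .
$$

Combining the two theorems gives the exact threshold.

**Corollary 5.** *Suppose that Assumption 2 holds and one covariate takes values in $\{0,1\}$. An estimator of $\gamma$ that is uniformly consistent on $\Theta(b)$ exists if and only if $b=o(n^{3/2})$. In that case the minimax rate is $r_n$.*

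**Remark 1.** Under Assumption 2, (5) gives $\lambda_{\min}(H)\ge\lambda n^2/b$ on all of $\Theta(b)$. Standard errors based on $H^{-1}$ are therefore $O(b^{1/2}/n)$. In the setting of Corollary 5, when $n\ll b\ll n^{3/2}$, every estimator is worse than this by a factor of order $(b/n)^{1/2}$ somewhere in $\Theta(b)$. When $n^{3/2}\le b\ll n^2$, the information diverges uniformly and yet no estimator is uniformly consistent.

## 4 An Example with Two Groups

Split the nodes into two groups, each containing a fixed positive fraction of them. Let $p=1$, and let $Z_{ij}$ indicate that $i$ and $j$ are in the same group. A positive fraction of the contrasts $Z_{ij}-Z_{kj}+Z_{kl}-Z_{il}$ equal $\pm2$, and these contrasts are unchanged by subtracting $\nabla\psi$. So Assumption 2 holds, and Corollary 5 applies.

An *alternating cycle* $\mathcal C$ is a cycle of dyads on which $a_e$ alternates between 0 and 1. Flipping its entries gives a network $a^{\mathcal C}$ with the same degrees. Conditional logit on cycles of length at most $l$ maximizes

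$$
\sum_{|\mathcal C|\le l}\log\mu\big(\gamma\{T(a)-T(a^{\mathcal C})\}\big). \tag{6}
$$

The case $l=4$ is the tetrad estimator. Consider the strongly homophilous member of $\Theta(b)$ under which $P(a_e\ne Z_e)=2/b$ for every dyad.

**Proposition 6.** *In this example, with probability tending to one, the criterion (6) is nondecreasing on all of $\mathbb R$ in each of the following cases:*

1. *$l=4$ and $b/n\to\infty$;*
2. *$l\le10$ and $b/n^{4/3}\to\infty$.*

These criteria therefore fail to locate $\gamma$ in a range where it is still estimable. The proof of Theorem 4 uses cycles of length at most 12.

## 5 Discussion

For the estimation of $\gamma$, the two factors in Wang's condition play different roles. The factor $b_n^{18}$ is not needed for consistency, whereas $\kappa_n^2$ is needed by every estimator, up to logarithms. If only $b_n$ is controlled, then for nondegenerate designs with a binary covariate the limit is $n^{3/2}$.

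Several questions remain.

- Theorems 1 and 2 leave a factor $(\log n)^{3/2}$ in the critical size of $\kappa_n$. We do not claim that the rate in Theorem 1 is optimal.
- In Theorem 2 the second coefficient has order $n^{1/4}\log^{1/2}n$, and $b_n$ exceeds every power of $n$. In Theorem 3 the coefficient has order $\log b$, and link probabilities approach both 0 and 1. The thresholds may be higher for bounded $\gamma$, or under simultaneous bounds on $b_n$ and $\kappa_n$.
- The estimator $\widetilde\gamma$ uses $b$ and sums over all networks with given degrees. An adaptive and practical estimator with the rate (3) would be useful.

## 6 Appendix: Proofs for theorems

Auxiliary letters are local to each subsection.

### 6.1 Proof of Theorem 1

Here $u_e=\mu'(\pi_e^*)$ and $\Delta_e=\pi_e-\pi_e^*$. The *weight* of a set of dyads is the sum of their $u_e$. The proof rests on three lemmas.

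**Lemma 1.** *With probability $1-O(1/n)$, every $\theta$ with $\ell(\theta)\ge\ell(\theta^*)-1$ satisfies*

$$
\sum_eu_e\min(1,\Delta_e^2)\le Cn\log n,\qquad \sum_{e:\,(1-2a_e)\pi_e\ge10\log n}|\pi_e|\le Cn\log n .
$$

*Proof.* Let $f_e$ and $f_e^*$ be the mass functions of $a_e$ under $\theta$ and $\theta^*$, and let $\bar f_e$ be their average. Put

$$
R_e=\frac{f_e(a_e)}{f_e^*(a_e)},\qquad \bar R_e=\frac{1+R_e}2,\qquad \mathfrak h_e=1-\sum_{a=0,1}\{f_e^*(a)\bar f_e(a)\}^{1/2}.
$$

For fixed $\theta$ we have $E\prod_e\bar R_e^{1/2}\le\exp(-\sum_e\mathfrak h_e)$.

The vector $(\lfloor n^5f_e(1)\rfloor)_e$ is constant on each face of an arrangement of at most $n^7$ hyperplanes in $\mathbb R^{2n+p}$. It therefore takes at most $\exp(Cn\log n)$ values. Choose one $\theta$ for each value. By Markov's inequality and a union bound, with probability at least $1-1/n$ all these representatives satisfy

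$$
\tfrac12\sum_e\log\bar R_e+\sum_e\mathfrak h_e\le Cn\log n. \tag{7}
$$

Also, with probability at least $1-1/n$ we have $f_e^*(a_e)\ge n^{-3}$ for all $e$. On that event, replacing $\theta$ by its representative changes each summand of (7) by $O(n^{-2})$. So (7) holds for all $\theta$.

Let $g_e=\log\bar R_e-\frac12\log R_e\ge0$. Since $\sum_e\log R_e\ge-1$, (7) gives $\sum_e(g_e+\mathfrak h_e)\le Cn\log n$. If $(1-2a_e)\pi_e\ge10\log n$, then $R_e\le n^3\exp(-|\pi_e|)$ and hence $g_e\ge|\pi_e|/4$. This proves the second claim.

For the first claim we check that $\mathfrak h_e\ge cu_e\min(1,\Delta_e^2)$. As $\mathfrak h_e$ increases when $\pi_e$ moves away from $\pi^*_e$, we may assume $|\Delta_e|\le1$. At the outcome that is less likely under $f_e^*$, both $f_e^*$ and $\bar f_e$ are at most $6u_e$, and they differ by at least $u_e|\Delta_e|/6$. Now use $\mathfrak h_e=\frac12\sum_a\{f_e^*(a)^{1/2}-\bar f_e(a)^{1/2}\}^2$. ∎

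**Lemma 2.** *Set $a_{ii}=0$. With probability $1-O(1/n)$, the following holds for every $a\in\{0,1\}$, sender $i_0$, receiver $j_0$, set $R\not\ni i_0$ of senders and set $S\not\ni j_0$ of receivers:*

$$
\sum_{e\in R\times S}u_e\le2\,\#\{e\in R\times S:a_e\ne a\}+8(k+1)\log n,
$$

*where $k=|R\,\triangle\,\{i:a_{ij_0}=a\}|+|S\,\triangle\,\{j:a_{i_0j}=a\}|$.*

*Proof.* Condition on row $i_0$ and column $j_0$. At most $(2n)^k$ pairs $(R,S)$ have a given value of $k$. For each pair, the count $N$ on the right is a sum of independent indicators with means at least $u_e$. Thus $E\exp(-N)\le\exp(-\frac12\sum_{R\times S}u_e)$, and the inequality fails with probability at most $n^{-4(k+1)}$. Sum over all choices. ∎

**Lemma 3.** *Let $W\subset V$, $\phi\in\mathbb R^W$, $L\ge1$ and $|z_e|\le1$. There is a function $\psi:W\to[0,4L|W|/n]$ such that*

$$
|z_e-\nabla\psi_e|\le3|z_e-\nabla\phi_e|
$$

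*for all dyads within $W$, with at most $|W|n/L$ exceptions. The exceptional dyads satisfy $|z_e-\nabla\psi_e|\le3$.*

*Proof.* Let $N(t)=\#\{v\in W:|\phi_v-t|\le2\}$. Let $\psi_v$ be the Lebesgue measure of $\{t\le\phi_v:N(t)>n/L\}$. Since $\int N=4|W|$, the function $\psi$ has the stated range. Also $|\nabla\psi_e|\le|\nabla\phi_e|$.

If $|\nabla\phi_e|>2$, then $|z_e-\nabla\psi_e|\le1+|\nabla\phi_e|\le3|z_e-\nabla\phi_e|$. If $|\nabla\phi_e|\le2$, then $|z_e-\nabla\psi_e|\le3$. In this case $\nabla\psi_e=\nabla\phi_e$ unless some $t$ between the two values of $\phi$ has $N(t)\le n/L$. Call such a dyad exceptional.

Among the exceptional dyads with a given lower endpoint, take one whose upper endpoint is highest, together with its $t$. All the upper endpoints lie within 2 of this $t$, so there are at most $n/L$ of them. ∎

*Proof of Theorem 1.* Work on the events of Lemmas 1 and 2, with $n$ large. Put

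$$
L=(n/\log n)^{1/2},\qquad D=4(pL)^{1/2}.
$$

Then $n\log n=n^2/L^2$ and $\kappa_n=o(L)$. Fix $\theta=(x,\gamma)$ with $\ell(\theta)\ge\ell(\theta^*)-1$. Put $h=\gamma-\gamma^*$ and $z_e=Z_e^\top h$, and assume for now that $\|h\|_1\le1$. We shall prove

$$
h^\top Hh\le Cn^2/L. \tag{8}
$$

Taking $\psi=-x^*$ in (5) gives $\gamma^{*\top}H\gamma^*\le\sum_eu_e\pi_e^{*2}\le n^2$. So $\|\gamma^*\|_2^2\le\kappa_n\le L$, and both $|Z_e^\top\gamma^*|$ and $|Z_e^\top\gamma|$ are at most $D/2$.

*Step 1: closing the gaps in $x$.* Let $\mathcal X$ be the union of the intervals between $x_i$ and $x_{j'}$ over all dyads with $|\nabla x_e|\le2D$. Its measure is $\Lambda\le4Dn$. Give each vertex the *position*

$$
y_v=|\mathcal X\cap(-\infty,x_v]|\in[0,\Lambda],
$$

and put $l_e=|\nabla y_e|$. Then $\nabla y_e$ lies between 0 and $\nabla x_e$, and it equals $\nabla x_e$ when $|\nabla x_e|\le2D$.

If $\Lambda>0$, every point of $[0,\Lambda]$ is within $2D$ of a sender and of a receiver. Hence a subinterval of length $M\ge5D$ contains at least $M/(10D)$ vertices of each kind.

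For $M\ge5D$, call $e$ *$M$-reversed* if $(1-2a_e)\nabla y_e\ge M$. Such a dyad has $(1-2a_e)\pi_e\ge l_e/2\ge10\log n$. Lemma 1 therefore gives

$$
\sum_{e\ M\text{-reversed}}l_e\le Cn\log n. \tag{9}
$$

*Step 2: the weight of long dyads.* Say that a dyad *spans* a set if the set lies between the positions of its endpoints. Fix $M\ge5D$ and an integer $t$ with $I_t=[tM,(t+7)M]\subset[0,\Lambda]$. Let $w_t$ be the weight of the dyads that span $I_t$.

First consider those whose sender has the higher position. Choose a sender $i_0$ in $[(t+1)M,(t+2)M)$ and a receiver $j_0$ in $[(t+5)M,(t+6)M)$, each meeting as few $M$-reversed dyads as possible. Define

$$
\begin{aligned}
R&=\{i:y_i\ge(t+7)M\}\cup\{i:y_i\ge(t+4)M,\ a_{ij_0}=1\},\\
S&=\{j:y_{j'}\le tM\}\cup\{j:y_{j'}\le(t+3)M,\ a_{i_0j}=1\}.
\end{aligned}
$$

Then $i_0\notin R$ and $j_0\notin S$, and $R\times S$ contains the dyads under consideration. Apply Lemma 2 with $a=1$. Every dyad of $R\times S$ with $a_e=0$ is $M$-reversed and spans $[(t+3)M,(t+4)M]$. Apart from at most two diagonal entries, every element counted by $k$ corresponds to an $M$-reversed dyad at $i_0$ or $j_0$.

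Dyads whose receiver is higher are treated in the same way, after reflecting $I_t$ and exchanging 0 and 1. We obtain

$$
w_t\le2N_t+C(k_t+1)\log n .
$$

Here $N_t$ counts the $M$-reversed dyads spanning $[(t+3)M,(t+4)M]$, and $k_t$ counts those meeting one of the four chosen vertices. By (9) and the choice of these vertices,

$$
M\sum_tN_t\le Cn\log n,\qquad \sum_tk_t\le C\,\frac DM\cdot\frac{n\log n}M .
$$

A dyad with $l_e\ge16M$ spans at least $l_e/(2M)$ of the intervals $I_t$, and an interval $J$ contains at most $|J|/M$ of them. Write $e\subset J$ if both endpoints have their positions in $J$. For any disjoint intervals $J_s$ it follows that

$$
\sum_{e\subset J_s,\ l_e\ge16M}u_el_e\le G_s(M)+C|J_s|\log n,
\qquad
\sum_sG_s(M)\le C\Big(1+\frac{D\log n}M\Big)n\log n, \tag{10}
$$

where $G_s(M)=CM\sum_{I_t\subset J_s}(N_t+k_t\log n)$.

*Step 3: cutting the line.* Call $e$ *short* if $l_e<80D$ and *long* otherwise. For real $\xi$, let $m(\xi)$ be the number of vertices within $80D$ of $\xi$. Let $w(\xi)$ be the weight of the long dyads spanning $\xi$. Then $\int m\le CDn$. By (10) with $M=5D$ and the single interval $[0,\Lambda]$, we also have $\int w\le CDn\log n$.

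In each interval $[sL^2,(s+1)L^2)$, $s\in\mathbb Z$, choose a point $\xi_s$ at which both $m$ and $w$ are at most three times their averages over that interval. Let $J_s=[\xi_s,\xi_{s+1})$, so that $|J_s|\le2L^2$. The dyads with endpoints in different intervals $J_s$ have weight at most

$$
\Big\{\sum_sm(\xi_s)\Big\}^2+\sum_sw(\xi_s)\le C\Big(\frac{D^2n^2}{L^4}+\frac{Dn\log n}{L^2}\Big)\le\frac{Cn^2}{L^3}. \tag{11}
$$

Let $W_s$ be the set of vertices in $J_s$. At most $\Lambda/L^2+3\le L$ of these sets are nonempty. For them put $L_s=1+4L|W_s|/n$, so that $\sum_sL_s\le9L$.

*Step 4: the test function.* Apply Lemma 3 to $\phi=x^*-y$ on each $W_s$. This defines $\psi$ on $V$, with $|z_e-\nabla\psi_e|\le9L$ for every $e$. We bound $\sum_eu_e(z_e-\nabla\psi_e)^2$.

Three classes of dyads contribute $O(n^2/L)$ each:

- the dyads joining different sets $W_s$, by (11);
- the at most $2n^2/L$ exceptional dyads of Lemma 3;
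- the dyads with $|\nabla x_e^*|>D$, because they have $u_e\le\exp(-D/2)$.

Any other dyad lies within some $W_s$. With $\rho_e=z_e+\nabla y_e-\nabla x^*_e$, it satisfies

$$
|z_e-\nabla\psi_e|\le\min(L_s,3|\rho_e|),\qquad|\rho_e|\le1+D+l_e .
$$

Suppose that it is short. If $|\Delta_e|\le1$, then $|\nabla x_e|\le D+2\le2D$, and so $\rho_e=\Delta_e$. In all cases, therefore, $\rho_e^2\le CD^2\min(1,\Delta_e^2)$. By Lemma 1 the short dyads contribute at most $CD^2n\log n\le Cn^2/L$.

Suppose that it is long. Then $(z_e-\nabla\psi_e)^2\le Cl_e\min(L_s,l_e)$. By (10) with $M=5D$, the long dyads with $l_e<16D\log n$ contribute at most

$$
C\sum_s\big\{D\log n\cdot G_s(5D)+L_sL^2\log n\big\}\le C(Dn\log^3n+L^3\log n).
$$

By (10) with $M=D\log n$, the remaining long dyads contribute at most

$$
C\sum_sL_s\big\{G_s(D\log n)+L^2\log n\big\}\le C(Ln\log n+L^3\log n).
$$

Both bounds are $O(Ln\log n)=O(n^2/L)$. In view of (5), this proves (8).

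From (8) we get $\|h\|_2^2\le C\kappa_n/L=o(1)$, which is the asserted bound. Finally, the set $\{\theta:\ell(\theta)\ge\ell(\theta^*)-1\}$ is convex and contains $\theta^*$. If it contained a point with $\|h\|_1>1$, it would contain one with $\|h\|_1=1$. We have just excluded that. ∎

### 6.2 Proof of Theorem 2

Put

$$
k=2\lceil\log_2n\rceil,\quad q=2\lceil n^{1/4}\log^{1/2}n\rceil,\quad m=\Big\lfloor\frac n{20q}\Big\rfloor,\quad t=\Big\lfloor\frac qk\Big\rfloor,\quad\Gamma=5q .
$$

*The design.* It has three vertex-disjoint parts: two *rings*, indexed by $g\in\{0,1\}$, and one *block*.

A ring has layers $B_0,\dots,B_q$ of $m$ vertices each. Even layers consist of senders and odd layers of receivers. Put $\chi_v=l$ for $v\in B_l$. In ring $g$, every dyad between consecutive layers has covariate

$$
Z_e=\nabla\chi_e\cdot(1,-g/\Gamma)^\top .
$$

For each $r\le m$, the $r$th vertex of $B_q$ is joined to the $r$th vertex of $B_0$ by $t$ paths of $k$ dyads. All these paths have new, distinct interior vertices. Their dyads have $Z_e=0$.

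The block has $2\lfloor n/20\rfloor$ senders and as many receivers. They carry signs $\sigma_v=\pm1$, balanced on each side. Within the block, $Z_{ij}=(0,\sigma_i\sigma_{j'}/\Gamma)^\top$.

Every other dyad is a *background* dyad and has $Z_e=(0,-1)^\top$.

Each ring has at most $3qm\le3n/20$ vertices, so at most $0.4n$ senders and $0.4n$ receivers are used. We take them from disjoint sets of nodes, so that all the required dyads exist. Assumption 1 holds.

*Two priors.* Under hypothesis $\tau\in\{0,1\}$ let $\gamma=(\tau,\Gamma)^\top$. Set $x=(g-\tau)\chi$ on the layers of ring $g$, so that $\pi_e=0$ between consecutive layers. Set $x=0$ on all other vertices, except for the interior path vertices of ring $1-\tau$. These are chosen at random as follows.

Draw a fair bit $\omega_e$ for every path dyad of ring $1-\tau$. We want $\nabla x_e\ge3\log n$ if $\omega_e=1$, and $\nabla x_e\le-3\log n$ otherwise. Along a path, this prescribes for each step whether $x$ goes up or down. Both directions occur except with probability $2^{1-k}\le2n^{-2}$.

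When both occur, begin with steps of size $3\log n$. Then lengthen one step of the appropriate direction, so that the steps add up to the required difference between the endpoints. When only one direction occurs, set $x=0$ inside the path. In all cases $\|x\|_\infty\le q+3k\log n\le2q$.

*The two mixtures are close.* Let $P^\circ$ be the product law with fair coins on the layer and path dyads of both rings, probabilities $\mu(\sigma_i\sigma_{j'})$ in the block, and no background links.

Under either prior, background dyads have $\pi_e\le4q-\Gamma=-q$. On a path of ring $1-\tau$ in which both directions occur, each $a_e$ differs from $\omega_e$ with probability at most $n^{-3}$. The layer dyads, the block and the paths of ring $\tau$ have exactly their law under $P^\circ$. So each mixture is within total variation distance

$$
2n^{-1}+n^{-2}+n^2\exp(-q)=O(1/n)
$$

of $P^\circ$. The two events $\{|\check\gamma_1-\tau|<1/2\}$ are disjoint. Hence one of them has probability at most $1/2+O(1/n)$ under its own mixture.

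*The information is large.* It remains to bound $\kappa_n(\theta)$ at each $\theta$ in the support of prior $\tau$. Fix $h$ and $\psi$, and put $\rho_e=Z_e^\top h-\nabla\psi_e$.

In ring $\tau$, form a random cycle from one uniform path and one uniform vertex in each of $B_1,\dots,B_{q-1}$. Sum $\rho_e$ around this cycle with alternating signs. The terms in $\psi$ cancel, and the sum is $q(h_1-\tau h_2/\Gamma)$ up to a fixed sign. Each layer dyad is used with probability $m^{-2}$, and each path dyad with probability $(mt)^{-1}$. Taking expectations and applying the Cauchy–Schwarz inequality gives

$$
q^2(h_1-\tau h_2/\Gamma)^2\le\Big(\frac q{m^2}+\frac k{mt}\Big)\sum\rho_e^2\le\frac{Ck^2}n\sum\rho_e^2 .
$$

The sums run over the layer and path dyads of ring $\tau$, all of which have $u_e=1/4$.

In the block, $u_e=\mu'(1)$, and the array $(\sigma_i\sigma_{j'})$ is orthogonal to every $\nabla\psi$. By (5),

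$$
h^\top Hh\ge\frac{cnq^2}{k^2}\Big(h_1-\frac{\tau h_2}\Gamma\Big)^2+\frac{cn^2}{\Gamma^2}h_2^2\ge\frac{cn^{3/2}}{\log n}\|h\|_2^2 .
$$

Thus $\kappa_n(\theta)\le Cn^{1/2}\log n$. ∎

### 6.3 Proof of Theorem 3

Put $\sigma_{ij}=2Z_{ij,1}-1$. Take $\gamma=(2g,0,\dots,0)^\top$, $\nu=-g$ and $\beta=0$. Observing the network is equivalent to observing the indicators $1\{a_{ij}\ne Z_{ij,1}\}$, whose means are $\mu(-g-\sigma_{ij}\alpha_i)$. If all these means lie in $[2/b,6/b]$, then the parameter belongs to $\Theta(b)$.

Let $q=4/b\le1/3$ and $0<\tau\le1/2$, and put $w=q\tau^2/(1-q)\le6\tau^2/b$. The null hypothesis has $\alpha=0$ and $\mu(-g_0)=q$. We compare it with two alternatives.

The first has $\alpha=0$ and $\mu(-g_1)=q(1+\tau)$. Then $|g_1-g_0|\ge\tau/2$, and its $\chi^2$-divergence from the null satisfies

$$
1+\chi^2=(1+w)^{n(n-1)}.
$$

For small $c$, the choice $\tau=c\min(1,b^{1/2}/n)$ gives $\chi^2\le1$.

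For the second, define $g_2$ and $s$ by $\mu(-g_2\pm s)=q(1\pm\tau)$. Let the $\alpha_i$ be independent and uniform on $\{-s,s\}$. Then

$$
g_2-g_0=\frac12\log\frac{1-q^2\tau^2/(1-q)^2}{1-\tau^2}\ge\frac{3\tau^2}8 .
$$

Under the null, the product of two likelihood ratios for one dyad has mean $1+w$ if they use the same sign of $\alpha_i$, and mean $1-w$ otherwise. The rows are independent, so the mixture satisfies

$$
1+\chi^2=\Big\{\frac{(1+w)^{n-1}+(1-w)^{n-1}}2\Big\}^n\le\{\cosh(nw)\}^n\le\exp(n^3w^2/2).
$$

For small $c$, the choice $\tau^2=c\min(1,b/n^{3/2})$ gives $\chi^2\le1$.

Each alternative is thus within total variation distance $1/2$ of the null. One of them differs from the null by at least $c\min(1,r_n)$ in $\gamma_1$. Le Cam's two-point inequality completes the proof. ∎

### 6.4 Proof of Theorem 4

Regard a network $y$ as an orientation of the dyads, with an arc $i\to j'$ if $y_{ij}=0$ and an arc $j'\to i$ if $y_{ij}=1$. Put $Z(i,j')=Z_{ij}$ and $Z(j',i)=-Z_{ij}$. Reversing an arc $v\to w$ adds $Z(v,w)$ to $T$. Reversing a directed path changes the degrees only at its two ends, in a way that depends only on those ends.

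Given vertices $s_k,m_k,t_k$, with $k$ taken modulo 4, a *switch* is one of the following pairs $(F^+,F^-)$ of families of paths. The four types correspond to the four orientations of a 4-cycle up to symmetry.

| Type | Orientation | $F^+$ | $F^-$ |
|---|---|---|---|
| I | $1\to2\leftarrow3\to4\leftarrow1$ | $s_1t_2,\ s_3t_4$ | $s_3t_2,\ s_1t_4$ |
| II | $1\to2\to3\leftarrow4\leftarrow1$ | $s_1m_2t_3$ | $s_1m_4t_3$ |
| III | $1\to2\to3\to4\leftarrow1$ | $s_1m_2t_3,\ s_2m_3t_4$ | $s_1t_4,\ s_2t_3$ |
| IV | $1\to2\to3\to4\to1$ | $s_km_{k+1}t_{k+2}$, all $k$ | $s_kt_{k+1}$, all $k$ |

A switch is *valid* for $y$ if the twelve vertices are distinct and all its paths are directed paths of $y$. A valid switch involves at most 12 dyads. Let $Z(F)$ be the sum of $Z$ over the arcs of $F$, and put

$$
\zeta=\tfrac12\{Z(F^+)-Z(F^-)\},\qquad\text{so that }\|\zeta\|_\infty\le6 .
$$

Two facts can be read from the table.

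- (a) $F^+$ and $F^-$ have the same starting points and the same end points. Reversing either family therefore leads to the same degrees.
- (b) Replace each vertex by its subscript. Then the arcs of $F^+$, together with the reversed arcs of $F^-$, go once around the cycle $1,2,3,4$ after opposite arcs are cancelled.

**Lemma 4.** *Choose the type and the twelve vertices independently and uniformly. Under Assumption 2, for large $n$, every network $y$ and every unit vector $h$ satisfy*

$$
E\big[(h^\top\zeta)^2;\ \text{the switch is valid for }y\big]\ge c,
$$

*where $c$ depends only on $\lambda$ and $p$.*

*Proof.* Put $z=h^\top Z$ and $z_{ii}=0$. For independent uniform indices $i,j,k,l$, the mean square of $z_{ij}-z_{kj}+z_{kl}-z_{il}$ is four times the mean square of the doubly centred array. It is therefore at least $4\lambda$. The contrast is bounded by $4p^{1/2}$, and two indices coincide with probability $O(1/n)$. Hence a fraction at least $c$ of the tuples $(v_1,\dots,v_4)\in V^4$ form a 4-cycle of dyads with

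$$
\Big|\sum_kz(v_k,v_{k+1})\Big|\ge\lambda^{1/2}.
$$

After a rotation or reflection, each such cycle has one of the four orientations in $y$. Classify the tuples by this orientation. Classify them further by the interval, in a fixed grid of mesh $\lambda^{1/2}/24$, that contains each $z(v_k,v_{k+1})$. The number of classes is bounded, so one class $\mathcal S\subset V^4$ has density at least a constant $c_1>0$.

Applying Jensen's inequality once in each coordinate gives

$$
P\Big(\prod_{k=1}^4\{s_k,m_k,t_k\}\subset\mathcal S\Big)\ge c_1^{81}.
$$

Suppose that this event occurs, that the twelve vertices are distinct, and that the type matches $\mathcal S$. Then the switch is valid. By (b), comparison with any fixed tuple of $\mathcal S$ gives

$$
|2h^\top\zeta|\ge\lambda^{1/2}-12\cdot\lambda^{1/2}/24=\lambda^{1/2}/2 .
$$

The three events hold together with probability at least $c_1^{81}/4-O(1/n)$. ∎

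The next lemma finds about $r_n^{-2}$ independent switches inside the random network.

**Lemma 5.** *Under the hypotheses of Theorem 4, for each $\epsilon>0$ there are constants $c$ and $C$ with the following property. For large $n$ and every $\theta^*\in\Theta(b)$, the network can be constructed together with a $\sigma$-field $\mathcal G$ so that*

$$
T=W+\sum_{k\in\mathcal K}\xi_k\zeta_k,
$$

*where:*

1. *the degrees, $W$, $\mathcal K$ and the $\zeta_k$ are $\mathcal G$-measurable, with $|\mathcal K|\le Cr_n^{-2}$ and $\|\zeta_k\|_\infty\le6$;*
2. *given $\mathcal G$, the $\xi_k$, $k\in\mathcal K$, are independent fair signs;*
3. *$\lambda_{\min}(\sum_{\mathcal K}\zeta_k\zeta_k^\top)\ge cr_n^{-2}$ with probability at least $1-\epsilon$.*

*Proof.* Fix a small $\delta\le1/6$ and put

$$
N=2n,\quad\omega=\delta\min(1,n/b),\quad J=\lceil n/b\rceil,\quad\rho=\lceil\omega^{-2}\rceil,\quad K=\Big\lfloor\frac{NJ}{4\rho}\Big\rfloor .
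$$

Then $K$ has the order of $\delta^2r_n^{-2}$, which tends to infinity.

*Step 1: a layer of uniform noise.* A *pool* is a Poisson process on $V^2$ with uniform intensity of total mass 1. A *star* consists of two independent Poisson processes on $V$, its in-leaves and out-leaves, each with uniform intensity of total mass $\omega$. A *cell* consists of four pools and four groups of $\rho$ stars, all independent. Let $Q$ be the law of a cell.

Take $K$ independent cells and $NJ-4K\rho$ further independent stars. Independently assign a centre in $V$ to each star, uniformly among the assignments that give every vertex $J$ stars. A point $(v,w)$ of a pool *marks* the pair $\{v,w\}$. A leaf $v$ of a star with centre $m$ marks $\{v,m\}$. Marks on pairs that are not dyads are ignored.

Given the centres, the numbers of marks on the dyads are independent Poisson variables with the common mean

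$$
q=\frac{4J\omega}N+\frac{8K}{N^2}\le\frac{6\delta}b\le\frac1b .
$$

Let $q'\le q$ be the probability that such a number is odd. Since $1/b\le\mu(\pi_e^*)\le1-1/b$, we can draw an independent network $Y$ with independent entries and

$$
P(Y_e=1)=\frac{\mu(\pi_e^*)-q'}{1-2q'}.
$$

Reversing each arc of $Y$ once for every mark gives a network with law $P_{\theta^*}$.

*Step 2: planting a switch in each cell.* We generate the cells independently by the following procedure.

Draw $U^0\sim Q$, a uniform type, uniform vertices $s_k$ and $t_k$, and one uniform star from each of the four groups. Let $m_k$ be the centre of the star chosen from group $k$. Form $U^\pm$ from $U^0$ by adding the paths of $F^\pm$. A path $s_kt_l$ is added as a point of pool $k$. A path $s\,m_k\,t$ is added as an in-leaf $s$ and an out-leaf $t$ of the chosen star of group $k$. The definition of $U^\pm$ does not use the centres.

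Adding a uniform point to a uniform Poisson process of mass $m$ produces a law whose density is the number of points divided by $m$. No vertex symbol occurs twice in $F^+$, or twice in $F^-$. So, given the type, $U^\pm$ has a density $f^\pm$ with respect to $Q$ that is a product of at most four factors. A pool contributes its number of points. A group contributes

$$
(\rho\omega^2)^{-1}\sum_{\text{stars}}(\text{number of in-leaves})(\text{number of out-leaves}).
$$

Given the type, the vertices and the chosen stars, the factors evaluated at $U^\pm$ are independent. Their means are 2 or $1+(1+2\omega)/(\rho\omega^2)\le4$. By Markov's inequality, the event that $f^+(U^+)\le4^5$ and $f^-(U^-)\le4^5$ has conditional probability at least $1/2$.

Call the cell *active* if this event occurs and an independent coin with success probability $4^{-5}$ succeeds. Let $\xi$ be an independent fair sign. By construction, the measure $P(U^\xi\in\cdot\,,\ \text{active})$ is at most $Q$. An active cell receives the content $U^\xi$. An inactive cell receives an independent draw from the normalized difference of these two measures. The content then has law $Q$, as Step 1 requires.

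*Step 3: most valid switches are undisturbed.* Let $\zeta_k$ be the vector $\zeta$ of cell $k$ if that cell is active and its switch is valid for $Y$. Otherwise let $\zeta_k=0$.

The eight chosen centres of any two cells are within total variation distance $O(1/n)$ of independent uniform vertices. Apply Lemma 4 and Chebyshev's inequality conditionally on $Y$. They give

$$
\lambda_{\min}\Big(\sum_{k\le K}\zeta_k\zeta_k^\top\Big)\ge c_0K
$$

with probability $1-o(1)$, where $c_0$ does not depend on $\delta$.

Call an active cell with a valid switch *spoiled* if a dyad of its switch is marked in one of three ways: by its own $U^0$, by a star outside the cells, or by another cell for either value of that cell's sign. Allowing both signs at most doubles the expected number of marks. So a given cell is spoiled with probability at most $12\cdot2q\le36\delta$.

By Markov's inequality, removing the spoiled cells lowers the smallest eigenvalue by more than $c_0K/2$ with probability $O(\delta)$. Choose $\delta$ so that this probability is below $\epsilon/2$.

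Let $\mathcal K$ be the set of cells that are active, valid and unspoiled. This set does not depend on any of the signs. Let $\mathcal G$ be generated by all the variables except the signs $\xi_k$, $k\in\mathcal K$.

The switches in $\mathcal K$ use disjoint sets of dyads. On the dyads of switch $k$, the network is $Y$ with $F^{\xi_k}$ reversed. On all other dyads it is $\mathcal G$-measurable. This gives the representation of $T$, and by (a) the degrees are $\mathcal G$-measurable. ∎

*Proof of Theorem 4.* Let $h=\gamma-\gamma^*$ and suppose that $\mathcal D(\gamma^*)$ is finite. On $\{\lfloor r_nT\rfloor=k\}$, the quantity $r_nh^\top T-h^\top k$ lies in an interval of length $\|h\|_1$ that does not depend on $k$. So passing from $\gamma^*$ to $\gamma$ changes the $j$th logarithm in (4) by $2ph_j/r_n$, up to an error of at most $\|h\|_1/r_n$. Choosing $j$ with $|h_j|=\|h\|_\infty$, we obtain

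$$
\frac{p\,\|\widetilde\gamma-\gamma^*\|_\infty}{r_n}\le\mathcal D(\widetilde\gamma)+\mathcal D(\gamma^*)\le2\mathcal D(\gamma^*)+1 .
$$

It suffices to show that $\mathcal D(\gamma^*)$ is bounded in probability, uniformly over $\Theta(b)$.

Fix $j$, and let $\mathbf d$ denote the in- and out-degrees. Let $\mathsf P$ be the law of $(\mathbf d,X)$ and $\mathsf P'$ the law of $(\mathbf d,X-v_j)$. The $j$th ratio in $\mathcal D(\gamma^*)$ equals $\mathsf P'(\mathbf d,X)/\mathsf P(\mathbf d,X)$. Its mean is at most 1, so it is bounded above in probability.

To bound it from below, let $B$ be the set of points at which $\mathsf P'\le\tau\mathsf P$. Then $\mathsf P'(B)\le\tau$. Fix $\epsilon>0$ and condition on $\mathcal G$, on the event in part 3 of Lemma 5. Then $r_n(T-W)$ is a sum of independent centred vectors of size $O(r_n)=o(1)$. The eigenvalues of its covariance lie in $[c,C]$.

By Chebyshev's inequality there is a constant $R$ such that $\|X-r_nW\|_\infty\le R$ with conditional probability at least $1-\epsilon$. By the Lindeberg central limit theorem and compactness of the set of covariances, the conditional probability of each unit cube differs from its Gaussian value by $o(1)$, uniformly. Hence there is a constant $c'>0$ such that, for large $n$,

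$$
P(X=k+v_j\mid\mathcal G)\ge c'\ge c'P(X=k\mid\mathcal G)\qquad\text{whenever }\|k-r_nW\|_\infty\le R .
$$

Since $\mathbf d$ is $\mathcal G$-measurable, we may sum over those $k$ for which $(\mathbf d,k)\in B$ and then take expectations. This gives

$$
\mathsf P(B)\le2\epsilon+\mathsf P'(B)/c'\le2\epsilon+\tau/c'.
$$

Taking $\tau=c'\epsilon$ shows that the ratio is bounded away from zero in probability. None of the constants depends on $\theta^*$. ∎

### 6.5 Proof of Proposition 6

Call a dyad *rare* if $a_e\ne Z_e$. Suppose that an alternating cycle $\mathcal C$ has $r$ rare dyads and $s$ others. The number of rare dyads in a network is $\sum_eZ_e+\sum_ea_e-2T$, and flipping $\mathcal C$ preserves $\sum_ea_e$. Hence

$$
T(a^{\mathcal C})-T(a)=(r-s)/2 .
$$

So (6) is nondecreasing unless some alternating cycle of length at most $l$ has $r>s$.

Arrange the vertices in four classes in cyclic order: senders of group 1, receivers of group 2, senders of group 2, receivers of group 1. In the orientation of Section 6.4, rare arcs move one class backward and all other arcs move one class forward. An alternating cycle is a directed cycle, so $r-s$ is divisible by 4. Thus $r>s$ forces $r\ge s+4$.

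For $l=4$, all four dyads must then be rare. The expected number of such cycles is $O(n^4/b^4)$, which tends to zero in case 1.

For $l\le10$ we get $s\le3$ and hence $r>2s$. The cycle then contains three consecutive rare dyads. The expected number of paths of three rare dyads is $O(n^4/b^3)$, which tends to zero in case 2. ∎
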